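# Can a Gated Sparse Autoencoder Have It All?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a sparse autoencoder choose a different support for every input, tune its own threshold, and still avoid bad local minima? The VAEase model of Lu et al. (2025) pursues all three goals by multiplying each latent variable by the gate $1-\sigma$, where $\sigma$ is the encoder standard deviation. Its guarantee on local minima, however, concerns a single data point. We determine when the three goals are compatible for any number of data points, allowing any continuous gate and any fixed dictionary in general position with learned scales.

VAEase does tune itself, in the sense that its global minimizers recover exact supports as the noise vanishes. It also has exponentially many bad local minima. No other function of $\sigma$ resolves this: a gate without traps must grow like $1/\sigma$, and such a gate activates noise. In contrast, we construct a gate that also reads the decoder's signal-to-noise ratio and achieves all three goals whenever the atoms are linearly independent. For each decoder variance, its loss reduces to a convex program. For overcomplete dictionaries, no gate of either kind succeeds.

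## 1. Introduction

A sparse autoencoder (SAE) can use different latent coordinates for different inputs, but it needs tuned penalties. A variational autoencoder (VAE) learns its own trade-off parameter and can have fewer bad local minima (Wipf, 2023), but with a linear decoder it uses the same coordinates for every input. Lu et al. (2025) introduced VAEase to combine these strengths. Their Table 1 credits it with adaptive sparsity, a hyperparameter-free loss, and local minima smoothing.

The supporting results cover different situations. Their Theorem 4.5 concerns global minimizers on noiseless data, as the decoder variance is sent to zero. Their Theorem 4.7 concerns local minimizers for an orthonormal dictionary and *one* data point. With one data point, adaptive and fixed sparsity are the same thing. This leaves open whether the three attributes can hold together, for VAEase or for any other gate. We answer that question for linear decoders.

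- **Diagnostic:** VAEase recovers supports from noisy data with a learned decoder variance, even for overcomplete dictionaries (Theorem 2). Its smoothing fails with two samples. On one simple dataset it has at least $2^{d(d-1)}$ local minima, while an $\ell_1$ SAE has at most $2^d$ (Theorem 4 and Corollary 5).
- **Structural:** No gate depending on $\sigma$ alone has all three attributes. A gate that may also read the decoder's signal-to-noise ratio can have them exactly when the dictionary is not overcomplete (Theorem 1).
- **Algorithmic:** In the attainable case we construct such a gate, with no additional trainable parameters (Section 3).

## 2. Basics of Gated Autoencoding

We first write down the loss and then review earlier routes to its desired properties.

### 2.1 Gated VAE Formulation

Let $d\ge2$. Fix a dictionary $U=[u_1,\dots,u_\kappa]\in\mathbb R^{d\times\kappa}$ of unit vectors, called atoms, any $\min(d,\kappa)$ of which are linearly independent. The decoder has mean $U\operatorname{diag}[w]\tilde z$ and covariance $\gamma I$. We take $w\in[0,\infty)^\kappa$ to remove a sign symmetry. Square orthonormal $U$ gives the decoder in Theorem 4.7 of Lu et al.

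As in that theorem, the encoder is unrestricted. Each sample $x_i$, $i\le n$, has free codes $\mu_{ij}\in\mathbb R$ and $\sigma_{ij}\in(0,1]$, and $z_{ij}\sim\mathcal N(\mu_{ij},\sigma_{ij}^2)$. We call $\rho_j=w_j^2/\gamma$ the *signal-to-noise ratio* of atom $j$.

**Definition 1 (Gate).** A gate is a continuous function $g(\sigma,\rho)\ge0$ on $(0,1]\times(0,\infty)$ such that $g(1,\rho)=0$ and $\sqrt\rho\,g$ extends continuously by zero to $\rho=0$. It is *plain* if it depends only on $\sigma$ and is not identically zero.

The decoder receives $\tilde z_{ij}=g_{ij}z_{ij}$, where $g_{ij}=g(\sigma_{ij},\rho_j)$. VAEase uses the plain gate $1-\sigma$. Write

$$s_{ij}=\sigma_{ij}^2,\qquad t_{ij}=1+\rho_jg_{ij}^2,\qquad \alpha_{ij}=w_jg_{ij}\mu_{ij},\qquad D(z)=z-1-\log z\ge0 .$$

Up to a constant, twice the VAE loss summed over the samples is

$$\mathcal L=nd\log\gamma+\sum_iF_i,\qquad F_i=\frac{\|x_i-U\alpha_i\|^2}{\gamma}+\sum_j\Big[\mu_{ij}^2+\rho_jg_{ij}^2s_{ij}+D(s_{ij})\Big].\tag{1}$$

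Note that $\alpha^2=\gamma(t-1)\mu^2$ and $\rho g^2s+D(s)=\log t+D(st)$. Minimizing over $\mu_i$ is ridge regression, which gives

$$\min_{\mu_i}F_i=Q_i+\sum_j\big[\log t_{ij}+D(s_{ij}t_{ij})\big],\tag{2}$$

where

$$Q_i=x_i^\top\Sigma_i^{-1}x_i,\qquad \Sigma_i=\gamma\Big(I+\sum_j(t_{ij}-1)u_ju_j^\top\Big).$$

### 2.2 Earlier Routes to Smoothing and Tuning

**Variational models.** Wipf (2023) gives conditions under which an ungated VAE has no bad local minima when all samples share one support. For square orthonormal $U$, deleting the $D$ terms from (2) gives sparse Bayesian learning (Tipping, 2001), applied to each sample. The local minima of that method are tied to basic feasible solutions (Wipf & Rao, 2004). The same geometry underlies our overcomplete result.

**Convexity-preserving penalties.** The curvature of a least-squares term can offset a concave penalty (Zhang, 2010; Selesnick & Bayram, 2014). We borrow the perspective form of this idea (Frangioni & Gentile, 2006; Dong et al., 2015). In those methods the penalty level is supplied. Here it depends on learned scales shared by all samples, so convexity must hold in those scales too.

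**Thresholds.** The scaled lasso learns the noise level and keeps the penalty proportional to it (Sun & Zhang, 2012). Exact selection as the noise vanishes is known as high-SNR consistency (Ding & Kay, 2011). For the $\ell_0$ penalty, it requires the ratio of threshold to noise to diverge (Kallummil & Kalyani, 2017). This principle guides our construction.

## 3. A Gate That Reads the Signal-to-Noise Ratio

The term $\rho g^2s$ in (1) measures the latent noise that reaches the output. For VAEase it equals $\rho\sigma^2(1-\sigma)^2$, which has a hump of height $\rho/16$ between the active state $\sigma\approx0$ and the inactive state $\sigma\approx1$. A wrongly opened gate must cross this hump to close.

Formula (2) suggests a remedy. We can prescribe the term $D(st)$ as a convenient function of $t$ and $\rho$, and then solve for the gate. That function should increase with $t$, so that there is no hump. It should also grow slowly with $\rho$, so that the threshold rises as the data become cleaner.

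Assume $\kappa\le d$, and let $\lambda\in(0,1]$ be the least eigenvalue of $U^\top U$. Set

$$P(t)=\frac{\lambda(t-1)}{1+\lambda(t-1)},\qquad T(\rho)=\lambda^{-2}+\sqrt{2+\log(1+\lambda\rho)} .$$

Let $\hat t\in[1,\sigma^{-2}]$ solve the first equation below, and define $g_\star$ by the second:

$$D(\sigma^2\hat t\,)=T(\rho)P(\hat t\,)^2,\qquad g_\star(\sigma,\rho)^2=\min\Big\{1,\frac{\hat t-1}{\rho}\Big\}.\tag{3}$$

On that interval, the left side of the first equation decreases to zero and the right side increases from zero. The root is therefore unique, continuous in $(\sigma,\rho)$, and computable by bisection.

Like $1-\sigma$, the gate $g_\star$ takes values in $[0,1]$, is nonincreasing in $\sigma$, and vanishes at $\sigma=1$. It requires no knowledge of the noise level, the sparsity, or the scale of the data. Table 1 summarizes its properties, which are defined in the next section.

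| Gate | Trap-free | Self-tuning |
|---|:-:|:-:|
| $1-\sigma$ (VAEase) | ✗ | ✓ |
| $\sqrt{1-\sigma^2}/\sigma$ | ✓ | ✗ |
| $g_\star(\sigma,\rho)$ | ✓ | ✓ |

*Table 1: Three gates, for an orthonormal dictionary.*

## 4. Comparative Analysis

We state the classification first, followed by its global and local ingredients. Proofs are in Appendix A.

### 4.1 Preliminaries

Following Lu et al., we study local minima at fixed $\gamma$. We use the notion of a spurious valley (Venturi et al., 2019), which we call a trap.

**Definition 2 (Trap).** Fix the data and $\gamma$, and regard $\mathcal L$ as a function of $(w,\mu,\sigma)$. A *trap* is a connected component of a sublevel set on which the infimum of $\mathcal L$ exceeds the global infimum. A gate is *trap-free* if no finite dataset has a trap for any $\gamma>0$.

No continuous descent path leaves a trap. To formalize the other two attributes, we ask that the model find each sample's support while learning $\gamma$.

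**Definition 3 (Admissible codes).** A list $A=(a_1,\dots,a_n)$ in $\mathbb R^\kappa$ is *admissible* if each $a_i$ is the unique sparsest solution of $Ua=Ua_i$, every atom is used by some $a_i$, and some entry $a_{ij}$ is zero.

**Definition 4 (Self-tuning).** Let $x_i=Ua_i+\sqrt\nu\,e_i$, and minimize over $(\gamma,w,\mu,\sigma)$. A *near-minimizer* is a choice of parameters, for each $\nu$, whose loss is within $o(1)$ of the infimum as $\nu\to0$. A gate is *self-tuning* if, for every admissible $A$ and almost every $(e_1,\dots,e_n)$, the infimum is finite for small $\nu$ and every near-minimizer satisfies

$$\sigma_{ij}\to0\ \text{ if }a_{ij}\neq0,\qquad\sigma_{ij}\to1\ \text{ if }a_{ij}=0 .$$

**Theorem 1 (Classification).** *Fix a dictionary as in Section 2.1.*

1. *No plain gate is both trap-free and self-tuning.*
2. *Some gate is both trap-free and self-tuning if and only if $\kappa\le d$. In that case $g_\star$ is such a gate.*

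For $\kappa\le d$, the negative claim follows from Theorems 3 and 6, and the positive claim from Theorems 2 and 7. Theorem 8 handles $\kappa>d$.

### 4.2 Global Solutions

We begin with a result in favor of VAEase.

**Theorem 2.** *The gate $1-\sigma$ is self-tuning for every dictionary, and its limits in Definition 4 are approached at rate $O(\sqrt\nu)$. If $\kappa\le d$, then $g_\star$ is self-tuning, and its posterior tends to the prior at every zero entry.*

Both of these gates are bounded. Gates of order $1/\sigma$ behave differently.

**Theorem 3.** *Let $\kappa\le d$, and let $g$ be a plain gate with*

$$0<\liminf_{\sigma\to0}\sigma g(\sigma)\le\limsup_{\sigma\to0}\sigma g(\sigma)<\infty.\tag{4}$$

*Repeat an admissible list $m$ times, and draw the $e_i$ independently from $\mathcal N(0,I)$. There is $\delta>0$, independent of $m$, for which the following holds with probability tending to one as $m\to\infty$.*

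*For all sufficiently small $\nu$, take any parameters whose loss is within $1$ of the infimum and whose codes are optimal given $(w,\gamma)$. Then $\sigma_{ij}<1/2$ on at least $\delta m$ zero entries. In particular, $g$ is not self-tuning.*

A fixed fraction of the zero entries is thus activated, however weak the noise is.

### 4.3 Local Minima

Given admissible codes, a *pattern* is a list $S$ of index sets with $\operatorname{supp}a_i\subseteq S_i\subseteq\{1,\dots,\kappa\}$ and $|S_i|\le d$. Write $|S|=\sum_i|S_i|$.

**Theorem 4.** *Let $A$ be admissible, $x_i=Ua_i$, and $g=1-\sigma$. For small $\gamma$, each pattern $S$ has a local minimizer with the following properties as $\gamma\to0$.*

1. *$\sigma_{ij}\to0$ for $j\in S_i$, and $\sigma_{ij}\to1$ otherwise.*
2. *Its loss is $(nd-|S|+o(1))\log\gamma$. It lies in a trap unless $S$ is the true support.*
3. *Every path to the minimizer of another pattern raises the loss by $\Omega(\gamma^{-1/2})$.*

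*If $\kappa\le d$ and the $a_i$ span $\mathbb R^\kappa$, the same holds when the unit atoms are also trained.*

For $\kappa=d$, one dense sample and one zero sample already give $2^d$ local minima. With more samples, the comparison with the SAE is reversed.

**Corollary 5.** *Let $U=I$, and let the data be the $d$ standard basis vectors. For small $\gamma$, VAEase has at least $2^{d(d-1)}$ local minimizers. For any $\beta_1,\beta_2>0$, the SAE loss*

$$\sum_i\big(\|x_i-\operatorname{diag}[w]z_i\|^2+\beta_1\|z_i\|_1\big)+\beta_2\|w\|^2,\qquad w\ge0,$$

*has at most $2^d$.*

One might try a different shape of gate. The next result shows that avoiding traps forces the growth rate that Theorem 3 rules out.

**Theorem 6.** *Every trap-free plain gate satisfies (4). In particular, every bounded plain gate has traps. The gate $\sqrt{1-\sigma^2}/\sigma$ is trap-free whenever $U^\top U\succeq\frac12I$.*

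Letting the gate read $\rho$ removes this obstruction, provided that the atoms are independent.

**Theorem 7.** *If $\kappa\le d$, then $g_\star$ is trap-free. For every dataset and every $\gamma>0$, minimizing its loss reduces to a convex program, and every local minimizer is global.*

**Theorem 8.** *If $\kappa>d$, then every self-tuning gate has a trap for some $\gamma$ and some dataset consisting of one sample.*

## 5. Conclusions

Adaptive sparsity, self-tuning and freedom from traps can coexist in a gated VAE with a fixed dictionary. This requires linearly independent atoms and a gate that reads more than the encoder variance. The decoder's signal-to-noise ratio is enough.

Our results concern linear decoders and unrestricted encoders. The convexity statement holds at fixed $\gamma$, and we do not claim that the remaining one-dimensional search over $\gamma$ is convex. We have run no experiments, and the existence of traps does not determine how often stochastic training reaches them.

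## A. Technical Proofs

The letter $C$ denotes a positive constant that may change between occurrences. We repeatedly use two facts:

- $D(z)\le R$ implies $e^{-1-R}\le z\le2R+2$.
- For fixed $\gamma$ and $\rho$ in a compact set, sublevel sets of $\mathcal L$ are compact, because (1) contains every $\mu_{ij}^2+D(s_{ij})$.

### A.1 Three Lemmas

**Lemma A.1.** *If a closed set $\mathcal C$ of parameters satisfies $\inf\mathcal L<\inf_{\mathcal C}\mathcal L<\inf_{\partial\mathcal C}\mathcal L$, then it contains a trap.*

*Proof.* Choose a point of $\mathcal C$ with loss $\ell<\inf_{\partial\mathcal C}\mathcal L$. Its component in $\{\mathcal L\le\ell\}$ avoids $\partial\mathcal C$ and hence stays in $\mathcal C$. ∎

In the next two lemmas and their applications, if $\kappa<d$, we append an orthonormal basis of the orthogonal complement of the atoms. These extra atoms have $s=t=1$ and zero coefficients, so they do not change the loss.

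For each sample, let $B_i$ index $d$ atoms with the largest $t_{ij}$, and put $b_i=U_{B_i}^{-1}x_i$.

**Lemma A.2.** *There is $c=c(U)>0$ such that $Q_i\ge2c\sum_{j\in B_i}b_{ij}^2/(\gamma t_{ij})$. If no $b_{ij}$ vanishes, then*

$$\mathcal L\ge\sum_i\sum_{j\in B_i}\log b_{ij}^2+nd(1+\log c)+\mathcal E,\tag{5}$$

*where $\mathcal E$ is the following sum of nonnegative terms:*

$$\mathcal E=\sum_i\Big[\tfrac12Q_i+\sum_{j\in B_i}D\Big(\frac{cb_{ij}^2}{\gamma t_{ij}}\Big)+\sum_jD(s_{ij}t_{ij})\Big].$$

*Proof.* Drop the index $i$. Let $M=\sum_{j\in B}t_ju_ju_j^\top$ and $t_*=\min_{j\in B}t_j$. Then $t_*I\preceq\|U_B^{-1}\|^2M$, so

$$\Sigma/\gamma\preceq M+\kappa t_*I\preceq(1+\kappa\|U_B^{-1}\|^2)M .$$

Inverting proves the first claim, since there are finitely many choices of $B$.

For (5), apply that claim to half of $Q_i$ in (2) and discard $\log t_{ij}\ge0$ for $j\notin B_i$. Then use $z+\log(\gamma t)=D(z)+1+\log(cb^2)$ with $z=cb^2/(\gamma t)$. ∎

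Call the noise *generic* if no entry of any $U_B^{-1}e_i$ vanishes, where $B$ ranges over all sets of $d$ atoms. This holds almost everywhere. Put $k=\sum_i\|a_i\|_0$ and $N_0=nd-k$.

**Lemma A.3.** *For admissible codes, generic noise and small $\nu$, all parameters satisfy*

$$\mathcal L\ge N_0\log\nu-O(1)+\mathcal E.\tag{6}$$

*If moreover $\mathcal L\le N_0\log\nu+R$ with $1\le R=o(\log(1/\nu))$, then for small $\nu$:*

- *at zero entries, $\gamma\le\gamma t_{ij}\le\nu e^{CR}$;*
- *at nonzero entries, $\gamma t_{ij}\ge1/(CR)$ and $s_{ij}\le\nu e^{CR}$.*

*Proof.* We have $b_i=a_i'+\sqrt\nu\,U_{B_i}^{-1}e_i$, where $a_i'$ represents $Ua_i$ in the basis $B_i$. Therefore

$$\sum_{j\in B_i}\log b_{ij}^2=(d-\|a_i'\|_0)\log\nu+O(1).$$

Admissibility gives $\|a_i'\|_0\ge\|a_i\|_0$, with equality only if $a_i'=a_i$. This proves (6), with an extra $\log(1/\nu)$ on the right unless $a_i'=a_i$ for every $i$.

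Under the assumed upper bound, it follows that $a_i'=a_i$ for all $i$ and $\mathcal E=O(R)$. At a zero entry in $B_i$ we have $b_{ij}^2\asymp\nu$, so $\gamma t_{ij}\le\nu e^{CR}$.

Indices outside $B_i$ occur only when $\kappa>d$. In that case $\|a_i\|_0<d$, since otherwise a basis omitting one support index would give another representation that is at least as sparse. So $B_i$ contains a zero entry, and its $t$ bounds every $t$ outside $B_i$.

At a nonzero entry we have $b_{ij}^2\asymp1$, so $\gamma t_{ij}\ge1/(CR)$. Also $s_{ij}t_{ij}\le CR$, which gives $s_{ij}\le CR^2\gamma\le\nu e^{CR}$. ∎

### A.2 Proof of Theorem 2

The infimum is finite by (6).

**VAEase.** Test the loss at $\gamma=\nu$, $w_j=1$ and $\alpha_i=a_i$. Take $s=\nu$ at nonzero entries and $(\mu,s)=(0,1)$ elsewhere. This gives $\mathcal L=N_0\log\nu+O(1)$, so Lemma A.3 applies to near-minimizers with $R=O(1)$.

At nonzero entries, $s_{ij}=O(\nu)$ and $w_j^2\ge\gamma t_{ij}-\gamma\ge1/C$. Every atom has such an entry. At zero entries it follows that $(1-\sigma_{ij})^2\le\gamma t_{ij}/w_j^2=O(\nu)$.

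**The gate $g_\star$.** Here $t=\min\{1+\rho,\hat t\}$, so (3) gives

$$st\le1,\qquad D(st)\ge T(\rho)P(t)^2,\tag{7}$$

with equality in the second inequality unless $t=1+\rho$. Conversely, every $t\in[1,1+\rho]$ is attained with equality, by taking the unique $s\in(0,1/t]$ that solves $D(st)=T(\rho)P(t)^2$.

Let $\Theta=\sqrt{\log(1/\nu)}$. Use the previous test point, except that nonzero entries now have $t=1+\rho$ and equality in (7). This gives

$$\inf\mathcal L\le N_0\log\nu+k\Theta+O(1).$$

For a near-minimizer, Lemma A.3 yields $t_{ij}\ge e^{-C\Theta}/\nu$ at nonzero entries. Since $\rho_j\ge t_{ij}-1$, every atom has $T(\rho_j)\ge\Theta-O(1)$. At nonzero entries we also have $P(t_{ij})^2\ge1-\sqrt\nu$ for small $\nu$.

By (7), the terms $D(s_{ij}t_{ij})$ at nonzero entries contribute at least $k\Theta-O(1)$ to $\mathcal E$. By (6), all other terms of $\mathcal E$ are then $O(1)$. Hence $Q_i=O(1)$. At zero entries, $P(t_{ij})^2=O(1/\Theta)$, so $t_{ij}\to1$.

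Now reset $s_{ij}=1$ at all zero entries and re-optimize the means. The new matrices $\Sigma_i'$ satisfy $\Sigma_i\preceq(1+o(1))\Sigma_i'$, so each $Q_i$ rises by $o(1)$. The terms $\log t_{ij}+D(s_{ij}t_{ij})$ at zero entries disappear. Near-optimality forces those terms to have been $o(1)$, and therefore $s_{ij}\to1$.

Finally, $F_i\ge\min_{\mu_i}F_i+\|\mu_i-\mu_i^*\|^2$, where $\mu_{ij}^*=\sqrt{\gamma(t_{ij}-1)}\,u_j^\top\Sigma_i^{-1}x_i$. So $\mu_i-\mu_i^*\to0$. By Cauchy–Schwarz, $(\mu_{ij}^*)^2\le(t_{ij}-1)Q_i$, which tends to zero at zero entries. ∎

### A.3 Proof of Theorem 3

Let $H(s)=s\,g(\sqrt s)^2$. By (4), $1/C\le H\le C$ on some interval $(0,\bar s]$. Constants below do not depend on $m$ or $\nu$, and $N_0$ refers to the repeated list.

After padding there is only one basis. Thus $b_i=a_i+\sqrt\nu\,\epsilon_i$, where the $\epsilon_i$ are independent copies of a nondegenerate Gaussian vector. By the law of large numbers, with probability tending to one,

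$$\sum_i\big(\|e_i\|^2+\|\epsilon_i\|^2\big)\le Cm,\qquad\sum_{a_{ij}=0}\log\epsilon_{ij}^2\ge-Cm,$$

where the second sum includes the padded entries. Work on this event, with $\nu$ so small that $|b_{ij}|\ge|a_{ij}|/2$ everywhere.

**Bounding $\gamma$ and $\rho$.** Test the loss at $\gamma=\nu$, $\rho_j=1$ and $\alpha_i=a_i$. Take $s=\nu$ at nonzero entries and $(\mu,s)=(0,1)$ elsewhere. Since $\mu_{ij}^2=a_{ij}^2/H(\nu)$, the loss is at most $N_0\log\nu+Cm$. By (5), the parameters in the theorem have $\mathcal E\le Cm$.

Fix a zero entry of the original list. By averaging, one of its $m$ copies has $\epsilon_{ij}^2+D(cb_{ij}^2/(\gamma t_{ij}))\le C$. Hence $\gamma\le\gamma t_{ij}\le C\nu$.

Likewise, each atom $j$ has a nonzero entry at which both $D$ terms of $\mathcal E$ are at most $C$. There $t\ge1/(C\nu)$ and $1/C\le st\le C$, so $s\le C\nu$. Since $\rho_jH(s)=st-s$, we obtain $1/C\le\rho_j\le C$.

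**Individual samples.** Fix a sample. Its component orthogonal to the atoms does not affect its optimal codes, so remove that component. Put $y_j=b_j^2/\gamma$ for $j\le\kappa$.

The choice $\alpha_j=b_j$, $s_j=\bar s/(1+y_j)$ has $F\le\sum_j\log(1+y_j)+C$. On the other hand, Lemma A.2 and the inequality $t(1+y/t)\ge1+y$ give

$$F\ge\sum_j\log(1+y_j)+\sum_j\Big[c\frac{y_j}{t_j}-\log\Big(1+\frac{y_j}{t_j}\Big)\Big].$$

Each bracket is bounded below and diverges with $y_j/t_j$. So optimal codes satisfy $y_j\le Ct_j$.

If $\sigma_j\ge1/2$, then $t_j\le C$ by continuity of $g$. At a zero entry this forces $\epsilon_j^2=\gamma y_j/\nu\le C$. By the law of large numbers, a fixed positive fraction of the copies of our zero entry violate that bound, with probability tending to one. These copies have $\sigma_j<1/2$.

Optimal codes exist for every $(w,\gamma)$, so there are near-minimizers with optimal codes. For large $m$, they violate Definition 4 on a set of noise vectors of positive measure. ∎

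### A.4 Proof of Theorem 4 and Corollary 5

Write $F=\sum_iF_i$. Let $\mathcal C_S$ be the set on which $\sigma_{ij}\le1/2$ for $j\in S_i$ and $\sigma_{ij}\ge1/2$ otherwise. Let $a_*$ be the least nonzero $|a_{ij}|$.

**The barrier.** Consider a point of $\mathcal C_S$ with $F\le\eta/\sqrt\gamma$, where $\sqrt\gamma\le\eta$. Then $\|U(\alpha_i-a_i)\|\le\eta$. For $j\notin S_i$,

$$F\ge\mu_{ij}^2+\rho_jg_{ij}^2s_{ij}\ge2\sigma_{ij}|\alpha_{ij}|/\sqrt\gamma,$$

so $|\alpha_{ij}|\le\eta$. The atoms in $S_i$ are independent, and hence $\|\alpha_i-a_i\|\le C\eta$.

Fix $\eta<a_*/8$ with $C\eta\le a_*/2$. Every atom then has an entry with $|\alpha_{ij}|\ge a_*/2$. Since $\alpha_{ij}^2\le\gamma\rho_j\mu_{ij}^2\le\gamma\rho_jF$,

$$\rho_j\ge\frac{a_*^2}{4\gamma F}\quad\text{for all }j.\tag{8}$$

If some $\sigma_{ij}=1/2$, then $F\ge\rho_j/16$, and (8) gives $F\ge a_*/(8\sqrt\gamma)$. This contradicts the choice of $\eta$. Thus $F>\eta/\sqrt\gamma$ on $\partial\mathcal C_S$.

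**The minimizer.** Take $w_j=1$ and $\alpha_i=a_i$, with $s=\gamma$ on $S$ and $(\mu,s)=(0,1)$ elsewhere. This point of $\mathcal C_S$ has $F=|S|\log(1/\gamma)+O(1)$.

On $S$ we have $t_{ij}\ge\rho_j/4$, and every atom occurs in $S$. So $\rho$ is bounded on sublevel sets in $\mathcal C_S$, and these sets are compact. The minimum over $\mathcal C_S$ is therefore attained, and the barrier places it in the interior.

At this minimizer, (8) gives $\rho_j\ge1/(C\gamma\log(1/\gamma))$. Summing $\log t_{ij}$ over $S$ gives $F\ge(|S|-o(1))\log(1/\gamma)$, which establishes the stated loss. Also $\sigma_{ij}^2(1-\sigma_{ij})^2\le F/\rho_j\to0$, which proves the first claim. The barrier proves the third, and Lemma A.1 gives a trap for every pattern other than the true support.

**Trained atoms.** In this case the data matrix has rank $\kappa$. When $F\le\eta/\sqrt\gamma$, it is within $o(1)$ of the matrix of mean reconstructions. Removing one atom's contribution leaves rank less than $\kappa$, so each $\sum_i\alpha_{ij}^2$ is bounded below. This gives (8) with another constant. The atoms range over a compact set, and the rest of the proof is unchanged. ∎

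**Corollary 5.** There are $2^{d(d-1)}$ patterns. In the SAE, an off-diagonal code contributes $w_j^2z_{ij}^2+\beta_1|z_{ij}|$, so it vanishes at every local minimizer. What remains is $d$ separate copies of $(1-wz)^2+\beta_1|z|+\beta_2w^2$.

There is no local minimizer with $z<0$. For $z\ge0$, eliminating $w$ leaves $\beta_2/(\beta_2+z^2)+\beta_1z$. Its derivative is $\beta_1$ minus the unimodal function $2\beta_2z/(\beta_2+z^2)^2$. So each copy has at most two local minimizers. ∎

### A.5 Proof of Theorem 6

Set $\gamma=1$, $G(s)=g(\sqrt s)^2$ and $H(s)=sG(s)$. We use many *anchor* samples to hold $\rho$ in place, and one *probe* sample to expose a trap.

**Lemma A.4.** *Suppose $H(s_*)>0$, and put $\rho_*=(1-s_*)/H(s_*)$. For a probe $x$, let $f(s)$ be the right side of (2) with all $\rho_j=\rho_*$. Suppose some compact $K\subset(0,1]^\kappa$ satisfies*

$$\inf f<\min_Kf<\min_{\partial K}f,$$

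*with the boundary taken in $(0,1]^\kappa$. Then some dataset has a trap.*

*Proof.* Put $Y=1/s_*>1$, and consider the anchor $\sqrt Yu_j$. Write $\Pi=\prod_lt_l$. Since $\|\Sigma\|\le1+\sum_l(t_l-1)\le\Pi$, its loss satisfies

$$F\ge Y/\Pi+\log\Pi+\sum_lD(s_lt_l)\ge1+\log Y.$$

Equality requires $\Pi=Y$ and $s_lt_l=1$ for all $l$. It also requires that only one $t_l$ exceed $1$, and that $u_j$ be a top eigenvector of $\Sigma$. No two atoms are parallel, so that index is $j$. Thus $s_j=s_*$ and $\rho_j=\rho_*$. Conversely, equality is attainable when $\rho_j=\rho_*$.

Choose $\varepsilon>0$ smaller than both gaps in the hypothesis. Choose a closed ball $N$ around $(\rho_*,\dots,\rho_*)$ such that varying $\rho$ in $N$ changes $f$ on $K$ by less than $\varepsilon$. By compactness, when $\rho\in\partial N$, the total loss of the $\kappa$ anchors exceeds $\kappa(1+\log Y)$ by at least some $\Delta>0$.

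Form a dataset from the probe and $M$ copies of each anchor, where $M\Delta>\min_Kf$. (It makes no difference whether the copies share their codes.) Subtract $M\kappa(1+\log Y)$ from the loss, and let $\mathcal C=\{\rho\in N,\ s_{\rm probe}\in K\}$. Then

$$\inf\mathcal L\le\inf f<\min_Kf-\varepsilon\le\inf_{\mathcal C}\mathcal L\le\min_Kf<\min\Big\{M\Delta,\ \min_{\partial K}f-\varepsilon\Big\}\le\inf_{\partial\mathcal C}\mathcal L .$$

Apply Lemma A.1. ∎

Now assume that $g$ is trap-free, and fix $\bar s<1$ with $H(\bar s)>0$.

**Lower bound.** Suppose $\inf_{(0,\bar s]}H=0$, and choose $s'<\bar s$ with $H(s')<H(\bar s)$. By continuity, we can choose $s_*\le\bar s$ with $H(s_*)$ positive and arbitrarily small. This makes $\rho_*$ arbitrarily large.

For the probe $x=0$ we have $f(s)=\sum_j\psi(s_j)$, where $\psi=\rho_*H+D$. For large $\rho_*$, $\psi(s')<\psi(\bar s)$. Let

$$K=\{s:\ s_1\le\bar s,\ f(s)\le\psi(\bar s)\}.$$

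This set is compact, and $f=\psi(\bar s)$ on its boundary. Moreover,

$$\inf f=0<D(\bar s)\le\min_Kf\le\psi(s')<\psi(\bar s).$$

Lemma A.4 gives a trap, a contradiction. Hence $G(s)\ge1/(Cs)$ on $(0,\bar s]$.

**Upper bound.** Suppose $H$ is unbounded, so that $\rho_*$ can be arbitrarily small. Take the probe $x=\sqrt{\eta/\rho_*}\,u_1$. Expanding $\Sigma^{-1}$ shows that, as $\rho_*\to0$,

$$f(s)-\eta/\rho_*\ \longrightarrow\ f_0(s)=\sum_j\big[D(s_j)-\eta\langle u_1,u_j\rangle^2G(s_j)\big],$$

uniformly on compact sets.

Let $K=[1/2,1]^\kappa$. On its boundary some $s_j$ equals $1/2$, so for small fixed $\eta>0$ we have $\min_{\partial K}f_0>0=f_0(1,\dots,1)$. The lower bound on $G$ gives $f_0(s_1,1,\dots,1)\to-\infty$ as $s_1\to0$, so some point has $f_0<\min_Kf_0$. These strict inequalities persist for $f$ when $\rho_*$ is small, and Lemma A.4 again gives a contradiction. This proves (4).

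**The example.** Let $G(s)=1/s-1$. Move the means linearly to their optimal values, and keep them optimal. If some $\rho_j=0$, raise all its $s_{ij}$ to $1$, after which $\rho_j$ can be changed at no cost.

For $\rho>0$, every $t\ge1$ is attained, and $st=\rho t/(\rho+t-1)$. Moving $\rho$ to $1$ with $t$ fixed therefore moves $D(st)$ monotonically to zero.

The remaining objective is $\sum_i(Q_i+\sum_j\log t_{ij})$. Substitute $t=(1+p)/(1-p)$ with $p\in[0,1)$. Then $\log t$ is convex in $p$. So is $Q_i$, by (9) below with $1/2$ in place of $\lambda$. Thus every component of a sublevel set contains values arbitrarily near the infimum. ∎

### A.6 Proof of Theorem 7

Put $p_{ij}=P(t_{ij})$ and $v_j=1/(1+\lambda\rho_j)$. The constraint $1\le t_{ij}\le1+\rho_j$ becomes the convex domain

$$0<v_j\le1,\qquad0\le p_{ij}\le1-v_j .$$

When the means are optimal and equality holds in the second part of (7), we have $\mathcal L=nd\log\gamma+J$, where

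$$J(p,v)=\sum_iQ_i+\sum_{i,j}\Big[\log t_{ij}+\lambda^{-2}p_{ij}^2\Big]+\sum_{i,j}\frac{p_{ij}^2}{\theta(v_j)},\qquad\theta(v)=(2-\log v)^{-1/2}.$$

We show that each of the three sums is convex.

**First sum.** Since $1/(t-1)=\lambda/p-\lambda$,

$$\gamma Q_i=\min_\alpha\Big\{\|x_i-U\alpha\|^2-\lambda\|\alpha\|^2+\lambda\sum_j\frac{\alpha_j^2}{p_{ij}}\Big\},\tag{9}$$

where $p_{ij}=0$ forces $\alpha_j=0$ and contributes zero. The expression in braces is jointly convex in $(\alpha,p)$, because $U^\top U\succeq\lambda I$. Partial minimization preserves convexity.

**Second sum.** We have $\log t=\log(1+(\lambda^{-1}-1)p)-\log(1-p)$. Its second derivative in $p$ is at least $-\lambda^{-2}$, so adding $\lambda^{-2}p^2$ makes it convex.

**Third sum.** With $\Lambda=2-\log v\ge2$,

$$\theta''(v)=\frac{3-2\Lambda}{4v^2\Lambda^{5/2}}<0 .$$

The function $p^2/\theta$ is jointly convex in $(p,\theta)$ and nonincreasing in $\theta$. Substituting the concave function $\theta(v)$ preserves convexity.

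**Descent paths.** From any parameter value, make the following moves.

1. Move the means linearly to their optimal values.
2. Wherever $D(st)>T(\rho)P(t)^2$, raise $s$ until equality holds. During this move $t=1+\rho$ stays fixed, and $D(st)$ decreases because $st\le1$.
3. Move $(p,v)$ linearly toward any point with smaller $J$, keeping the means optimal and maintaining that equality.

The last move is continuous in $(w,\mu,\sigma)$, because $D$ has a continuous inverse on $(0,1]$. The path never exceeds its initial loss, and it can end arbitrarily near the infimum. Hence there is no trap. Each nontrivial move lowers the loss immediately, so every local minimizer is global. ∎

### A.7 Proof of Theorem 8

Suppose that $g$ is self-tuning and has no trap on any one-sample dataset. For $m>0$, define the least cost of opening a gate to $t=e^m$:

$$\Psi(m)=\inf\big\{m+D(se^m):\ 1+\rho\,g(\sqrt s,\rho)^2=e^m\big\}\ \ge\ m .$$

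The infimum is over $(s,\rho)$, and equals $+\infty$ if the set is empty.

**$\Psi$ is nondecreasing.** Suppose $m_1<m_2$ and $\Psi(m_2)<\Psi(m_1)$. Take the single sample $x=0$, with $\gamma=1$ and $\mathcal C=\{t_1\ge e^{m_1}\}$. Then

$$\inf\mathcal L=0<m_1\le\inf_{\mathcal C}\mathcal L\le\Psi(m_2)<\Psi(m_1)\le\inf_{\partial\mathcal C}\mathcal L,$$

and Lemma A.1 gives a trap.

**$\Psi(L)\le CL$ for arbitrarily large $L$.** Apply self-tuning to the admissible list of all standard basis vectors of $\mathbb R^\kappa$. Testing $\gamma=1$, $\mu=0$, $\sigma=1$ shows that near-minimizers have $\mathcal L\le C$. Therefore

$$D(s_{11})\le F_1\le nd\log(1/\gamma)+C .$$

Since $s_{11}\to0$, this forces $\gamma\to0$. Let $t=\max_jt_{1j}$. We have $F_1\ge Q_1\ge\|x_1\|^2/(\kappa\gamma t)$ and $\|x_1\|\to1$, so eventually $t\ge\gamma^{-1/2}$. Hence $\Psi(\log t)\le F_1\le C\log t$.

**A scale at which $\Psi$ is nearly flat.** Take a large $L$ with $\Psi(L)\le CL$. The interval $[L/2,L]$ contains $\lfloor\sqrt L/2\rfloor$ non-overlapping intervals of length $\sqrt L$. By monotonicity, one of them, say $[m-\sqrt L,m]$, satisfies

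$$\Psi(m-\sqrt L)\ge V-O(\sqrt L),\qquad V:=\Psi(m)\in[L/2,CL].$$

Set $\gamma=e^{-m}$ and take the single sample $x=u_1$. Two estimates follow as $L\to\infty$.

- Any fixed exact representation of $x$ with $q$ nonzero entries can be realized with $F\le qV+O(1)$. Give each used atom $t=e^m$ and a nearly optimal pair $(s,\rho)$. Then $\mu_j^2=\alpha_j^2/(\gamma(t-1))=O(1)$.
- If $F\le(d+1)V$, then $\|U\alpha-x\|=o(1)$. For fixed $\eta>0$, any coordinate with $|\alpha_j|\ge\eta$ then has $t_j\ge\eta^2e^m/F\ge e^{m-\sqrt L}$. It therefore costs at least $V-O(\sqrt L)$.

**The trap.** Let $a'$ represent $u_1$ using $u_2,\dots,u_{d+1}$. By general position, all $d$ coefficients are nonzero. Let $r$ be half their least magnitude, and put $\mathcal C=\{\|\alpha-a'\|_\infty\le r\}$. Throughout $\mathcal C$, these $d$ coordinates have magnitude at least $r$.

At a boundary point with $F\le(d+1)V$, we have $\|\alpha-a'\|_\infty=r$ and $U(\alpha-a')=o(1)$. Since $u_2,\dots,u_{d+1}$ are independent, some other coordinate of $\alpha$ must have magnitude at least a fixed $\eta>0$. The two estimates now give

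$$\inf F\le V+O(1),\qquad\inf_{\mathcal C}F=dV+O(\sqrt L),\qquad\inf_{\partial\mathcal C}F\ge(d+1)V-O(\sqrt L).$$

Because $d\ge2$ and $V\ge L/2$, these three infima are strictly increasing for large $L$. Lemma A.1 gives a trap, a contradiction. ∎
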